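\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[On the block Eberlein method with shuffled eigenvectors]{On the block Eberlein method with shuffled eigenvectors: polynomial bounds under every cyclic pivot ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{65F15}

\begin{abstract}
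The block Eberlein method is known to converge under the generalized serial pivot strategies. We show that, if the eigenvectors used in each unitary step are put in random order, then under every cyclic strategy and for every complex matrix the iterates almost surely approach the set of normal matrices with diagonal Hermitian part. If the eigenvalues satisfy $|\re(\lambda-\lambda')|\geq\theta|\lambda-\lambda'|$ with $\theta>0$, the expected relative off-norm falls below $\tau$ in a number of steps that is polynomial in the dimension and in $1/\theta$, and linear in $\ln(1/\tau)$. This number does not involve eigenvalue gaps, conditioning or Jordan structure, and after multiplication by a random scalar the bound applies to every matrix. For eigenvalues with pairwise different real parts we also bound the backward error of the computed eigendecomposition. Without shuffling, the same estimates hold for generalized serial strategies and transformations with uniformly bounded cosines, with a constant that is independent of the matrix but not shown to be polynomial. All results assume exact arithmetic.
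\end{abstract}

\maketitle

\section{Introduction}

Eberlein's method~\cite{Eberlein62} computes the eigenvalues of an arbitrary matrix $A\in\C^{n\times n}$ by the similarity transformations
\begin{equation}\label{eq:process}
A^{(k+1)}=T_k^{-1}A^{(k)}T_k,\qquad T_k=R_kS_k,\qquad A^{(0)}=A.
\end{equation}
The unitary factor $R_k$ diagonalizes a pivot submatrix of the Hermitian part $B^{(k)}$ of $A^{(k)}$, and the factor $S_k$ lowers the Frobenius norm.

Global convergence theorems for element-wise versions of the method are due to Veseli\'c~\cite{Veselic76}, Hari~\cite{Hari82}, Pupovci and Hari~\cite{PupHari}, and Begovi\'c Kova\v{c} and Perkovi\'c~\cite{BePe24}. The closest earlier work is~\cite{BePe25}, where the last two authors define the block method studied here. Their Theorem~4.4 assumes a generalized serial pivot strategy and unitary factors with uniformly bounded cosines (UBC). It states that $A^{(k)}(A^{(k)})^*-(A^{(k)})^*A^{(k)}\to0$, that $B^{(k)}$ tends to a diagonal matrix carrying the real parts $\mu_i$ of the eigenvalues, and that $a_{ij}^{(k)}\to0$ if $\mu_i\neq\mu_j$. It does not bound the number of steps, and it does not treat the eigenvectors. For related methods, quadratic convergence is known near a diagonal matrix with separated eigenvalues~\cite{Ruhe68,BMP26}.

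In this paper we remove the restriction on the cyclic ordering and obtain polynomial bounds. In~\cite{BePe25} the pivot columns of $R_k$ are permuted in order to get a UBC matrix. We permute them at random and change nothing else. Then, under \emph{every} cyclic ordering, the following holds with an explicit number $N$ that is bounded by a polynomial in $n$ (Theorem~\ref{tm:main}).
\begin{itemize}
\item For every $A$, the conclusions of~\cite[Theorem~4.4]{BePe25} hold almost surely, once the diagonal of $B^{(k)}$ is sorted.
\item Suppose that $|\re(\lambda-\lambda')|\geq\theta|\lambda-\lambda'|$ for all eigenvalues $\lambda,\lambda'$, where $\theta>0$. Then the expected squared distance of the sorted iterate from the diagonal matrix of eigenvalues is at most $N\theta^{-2}\exp(-\theta^2k/N)\|A\|_F^2$. The eigenvalues may be clustered, multiple or defective.
\item If the $n$ eigenvalues have pairwise different real parts, then the accumulated transformations almost surely have bounded condition numbers, and the backward error of the computed eigendecomposition tends to zero.
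\end{itemize}
After multiplication of $A$ by a random scalar, as proposed in~\cite{BePe25}, one has $\theta\geq\alpha/n^2$ with probability at least $1-\alpha/2$. Hence, with any fixed probability less than one, every matrix is brought to diagonal form up to relative error $\tau\leq1/2$ in $\mathrm{poly}(n)\ln(1/\tau)$ steps. The estimates also hold deterministically in the setting of~\cite{BePe25}. There, $N$ is bounded in terms of $n$ and the UBC constant, but we do not prove that the bound is polynomial.

The degree of our polynomial is high, and much better complexity bounds are known for eigenvalue algorithms of other kinds~\cite{BGKS23}. We know of no published polynomial bound for a cyclic Eberlein method. The proof rests on a weighted form of Henrici's inequality~\cite{Henrici62}, and on the fact that shuffling moves the off-diagonal mass of a matrix, on average, by a rule that does not depend on the matrix.

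Section~\ref{sec:prelim} fixes the notation and the error measure, and Section~\ref{sec:method} specifies the algorithm. The convergence results are proved in Section~\ref{sec:convergence}. Section~\ref{sec:examples} contains examples and Section~\ref{sec:conclusion} closing remarks.

\section{Preliminaries}\label{sec:prelim}

Matrices of order $n$ are divided into blocks by a fixed partition $\pi=(n_1,\ldots,n_m)$, $m\geq2$. The \emph{pivot submatrix} for a pair $(p,q)$, $p<q$, is the principal submatrix formed by the block rows and columns $p$ and $q$. An \emph{elementary block matrix} agrees with the identity outside the pivot submatrix. Set
$$M=\binom m2,\qquad L=\max_{p<q}\binom{n_p+n_q}{2}\leq n^2.$$
The element-wise method is the case $m=n$, $L=1$.

We write $\|\cdot\|$ for the Frobenius norm, $\langle X,Y\rangle=\tr(Y^*X)$, $[X,Y]=XY-YX$, and $\kappa(T)=\|T\|_2\|T^{-1}\|_2$. The matrix units are $E_{rs}$. Further,
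\begin{gather*}
\re X=\frac{X+X^*}{2},\qquad \im X=\frac{X-X^*}{2\imath},\qquad \off(X)=\|X-\diag(X)\|,\\
C(X)=[X,X^*]=-2\imath[\re X,\im X].
\end{gather*}
Note that $\|X\|^2=\|\re X\|^2+\|\im X\|^2$, and likewise for $\off^2$.

Let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $A$, numbered so that $\mu_i=\re\lambda_i$ is non-increasing. Put $D_\lambda=\diag(\lambda_1,\ldots,\lambda_n)$ and $D_\mu=\diag(\mu_1,\ldots,\mu_n)$. Let $\theta=\theta(A)$ be the largest number in $[0,1]$ such that
\begin{equation}\label{eq:theta}
|\mu_i-\mu_j|\geq\theta|\lambda_i-\lambda_j|\quad\text{for all }i,j.
\end{equation}
Thus $\theta>0$ exactly when different eigenvalues have different real parts. The value of $\theta$ depends only on the directions of the nonzero differences $\lambda_i-\lambda_j$.

A matrix $X$ similar to $A$ has a Schur decomposition
\begin{equation}\label{eq:schur}
X=\Lambda+U,\qquad \Lambda=QD_\lambda Q^*,
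\end{equation}
where $Q$ is unitary and $Q^*UQ$ is strictly upper triangular. Its departure from normality~\cite{Henrici62} is $\dep(X)=\|U\|=(\|X\|^2-\sum_i|\lambda_i|^2)^{1/2}$. We measure the error by
$$\eps(X)=\big(\dep^2(X)+\off^2(\re X)\big)^{1/2}.$$
This number is invariant under permutation similarities. It controls all the quantities in~\cite[Theorem~4.4]{BePe25}.

\begin{Proposition}\label{prop:eps}
Let $X$ be similar to $A$, let the diagonal of $\re X$ be non-increasing, and let $\eps=\eps(X)$. Then
\begin{equation}\label{eq:eps1}
\|\re X-D_\mu\|\leq3\eps,\qquad \|C(X)\|\leq4\|X\|\eps,\qquad |\mu_i-\mu_j||x_{ij}|\leq8\|X\|\eps.
\end{equation}
If $\theta>0$, then also
\begin{equation}\label{eq:eps2}
\off(X)\leq\|X-D_\lambda\|\leq4\eps/\theta.
\end{equation}
\end{Proposition}

\begin{proof}
Let $D=\diag(\re X)$. Since $\|\re U\|=\|U\|/\sqrt2$, we have $\|\re\Lambda-D\|\leq\sqrt{3/2}\,\eps$. By the Hoffman--Wielandt theorem~\cite{HoWi53}, the Euclidean distance between the sorted spectra of two Hermitian matrices does not exceed the distance between the matrices. Hence $\|D_\mu-D\|\leq\sqrt{3/2}\,\eps$. This gives the first inequality, as well as $\|\re\Lambda-D_\mu\|\leq3\eps$. The other two inequalities in~\eqref{eq:eps1} follow from
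$$C(X)=[\Lambda,U^*]+[U,X^*],\qquad [D_\mu,X]=[D_\mu-\re\Lambda,X]+[\re\Lambda,U].$$
Finally, \eqref{eq:theta} yields
$$\|\Lambda-D_\lambda\|^2=\sum_{i,j}|q_{ij}|^2|\lambda_i-\lambda_j|^2\leq\theta^{-2}\sum_{i,j}|q_{ij}|^2|\mu_i-\mu_j|^2=\theta^{-2}\|\re\Lambda-D_\mu\|^2,$$
so that $\|X-D_\lambda\|\leq\eps+3\eps/\theta$.
\end{proof}

\section{Block Eberlein algorithm with shuffling}\label{sec:method}

In step $k$ of~\eqref{eq:process}, both $R_k$ and $S_k$ are elementary block matrices for the pivot pair $(p,q)=(p(k),q(k))$. The accumulated transformation is $\calT_k=T_0\cdots T_{k-1}$. We assume exact arithmetic. Choices that are left open below may be made by any measurable rule that uses only the data computed so far.

\subsection{Unitary block transformations}

The pivot submatrix of $R_k$ is a unitary matrix of eigenvectors of the pivot submatrix of $B^{(k)}=\re A^{(k)}$. In particular, the similarity by $R_k$ does not increase the off-norm of the Hermitian part. The order of the eigenvectors is free, and we consider two ways of using this freedom.

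We call $R_k$ a \emph{UBC transformation with constant $\gamma>0$} if the singular values of its diagonal blocks are at least $\gamma$. Drma\v{c}~\cite{Drmac09} showed that a suitable order of the columns achieves this with $\gamma$ depending only on the block sizes. This is the choice made in~\cite{BePe25}.

We call $R_k$ \emph{shuffled} if the $n_p+n_q$ eigenvectors, once computed, are reordered by a uniformly distributed permutation that is independent of the past. In the element-wise method, the two columns of the rotation are exchanged with probability $1/2$. No bound on the cosines is required.

\subsection{Norm-reducing block transformations}

As in the implementation in~\cite{BePe25}, $S_k$ is a product of at most $L$ \emph{shears}, one for each position $(r,s)$, $r<s$, of the pivot submatrix. They may be taken in any order. Each one is computed from the current matrix $X$ and is applied before the next one is computed. Let $C(X)=(c_{ij})$. If $c_{rs}=0$, the shear is the identity. Otherwise it is
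\begin{equation}\label{eq:shear}
S=\exp(\psi H),\qquad H=\frac{c_{rs}E_{rs}+\overline{c_{rs}}E_{sr}}{|c_{rs}|},\qquad \tanh\psi=\frac{|c_{rs}|}{\|[X,H]\|^2}.
\end{equation}

These are Eberlein's formulas in compact form. In~\cite{BePe24,BePe25} one has $H=-\imath e^{\imath\beta}E_{rs}+\imath e^{-\imath\beta}E_{sr}$ with $\tan\beta=-\re c_{rs}/\im c_{rs}$. This is our $H$ up to a sign, which does not affect $S$. When the usual expression for $\tanh\psi$ (see~\cite[Section~2]{BePe24}) is multiplied out, its numerator is $\frac12\tr(C(X)H)$ and its denominator is
\begin{equation}\label{eq:denominator}
\begin{aligned}
\|[X,H]\|^2={}&\sum_{i\neq r,s}\big(|x_{ir}|^2+|x_{ri}|^2+|x_{is}|^2+|x_{si}|^2\big)\\
&+2|x_{rr}-x_{ss}|^2+2|e^{-\imath\beta}x_{rs}+e^{\imath\beta}x_{sr}|^2.
\end{aligned}
\end{equation}

Eberlein~\cite{Eberlein62} bounded the decrease of $\|X\|^2$ from below by $|c_{rs}|^2/(3\|X\|^2)$. We need this estimate with the local denominator~\eqref{eq:denominator}, so we include a proof.

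\begin{Proposition}\label{prop:shear}
For the shear~\eqref{eq:shear}, set $X'=S^{-1}XS$, $t=\tanh\psi$, $h=\|[X,H]\|$, and $\delta=\|X\|^2-\|X'\|^2$. Then $0<t\leq1/2$, $\kappa(S)=(1+t)/(1-t)$, and
$$\delta\geq t^2h^2,\qquad |c_{rs}|\leq h\sqrt\delta,\qquad \|X'-X\|\leq2\sqrt\delta.$$
\end{Proposition}

\begin{proof}
The nonzero eigenvalues of $H$ are $1$ and $-1$. Thus $\kappa(S)=e^{2\psi}=(1+t)/(1-t)$, and there is an orthogonal decomposition $X=\sum_{j=-2}^2X_j$ with $[X_j,H]=jX_j$. We have
$$h^2=\sum_jj^2\|X_j\|^2,\qquad \sum_jj\|X_j\|^2=\langle[X,H],X\rangle=-\tr(C(X)H)=-2|c_{rs}|.$$
Hence $h>0$, $t\leq1/2$, and $\sum_j(j+2tj^2)\|X_j\|^2=0$. Moreover, $X'=\sum_je^{j\psi}X_j$. For $j=\pm1,\pm2$, substitution gives
$$1-e^{2j\psi}+\frac{2t(j+2tj^2)}{(1-t^2)^2}=\frac{j^2t^2\phi_j}{(1-t^2)^2},\qquad \phi_{\pm1}=2(1\pm t+t^2),\quad \phi_{\pm2}=2\mp t.$$
Every $\phi_j$ exceeds one. Multiplying by $\|X_j\|^2$ and summing, we get $\delta\geq t^2h^2$. Therefore $|c_{rs}|=th^2\leq h\sqrt\delta$. Finally, $|e^{j\psi}-1|\leq|j|(e^{2\psi}-1)/2\leq2|j|t$, so $\|X'-X\|\leq2th$.
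\end{proof}

In particular, the norm and the departure from normality never increase during the process.

\subsection{Pivot orderings}

A \emph{cyclic ordering} lists each of the $M$ pivot pairs once, and a \emph{cycle} is one pass through such a list. Call an ordering \emph{basic} if it runs through the block columns $q=2,\ldots,m$ in turn and takes the pairs $(1,q),\ldots,(q-1,q)$ of each column in some order. Every \emph{generalized serial ordering} of~\cite{HaBe17,BePe25} is obtained from a basic one by finitely many of the following operations: exchanging two adjacent disjoint pairs, shifting the list cyclically, renumbering the blocks, and reversing the list. We use no other property of this class.

We study the method in two settings.
\begin{itemize}
\item[(S)] The transformations $R_k$ are shuffled and the cyclic ordering is arbitrary. It may change from cycle to cycle according to a schedule fixed in advance.
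\item[(G)] The transformations $R_k$ are UBC with constant $\gamma$, and one generalized serial ordering is repeated. This is the setting of~\cite{BePe25}.
\end{itemize}
The symbol $\E_k$ denotes expectation conditional on the steps $0,\ldots,k-1$. In (G) the iteration is deterministic, and the expectations can be omitted.

\section{Convergence of the block Eberlein method}\label{sec:convergence}

We begin with an auxiliary Jacobi-type process, in which only the unitary factors act. This is the only place where the two settings need separate arguments. For (G), the statement is a variant of the bounds on Jacobi operators in~\cite{HaBe17,BeHa24}. For (S), the proof uses the Pythagorean argument familiar from products of orthogonal projections.

\begin{Theorem}\label{tm:window}
There is a multiple $K$ of $M$ with the following property. Let $k$ be a multiple of $K$, let $Z\in\C^{n\times n}$ be determined by the steps $0,\ldots,k-1$, and set
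$$Z_0=Z,\qquad Z_{j+1}=R_{k+j}^*Z_jR_{k+j}.$$
Let $\zeta_j$ be the squared off-norm of the pivot submatrix of $Z_{j+1}$ for the pivot pair of step $k+j$. Then
\begin{equation}\label{eq:window}
\E_k\off^2(Z_K)\leq\frac18\off^2(Z)+2\,\E_k\sum_{j=0}^{K-1}\zeta_j.
\end{equation}
In setting \textup{(S)} one can take $K=M\lceil4m\ln(8n)\rceil$. In setting \textup{(G)}, $K$ is bounded in terms of $n$ and $\gamma$.
\end{Theorem}

\begin{proof}
By treating $\re Z$ and $\im Z$ separately, we may assume that $Z$ is Hermitian.

\emph{Setting} (S). Consider real functions $f$ on the unordered pairs of different block indices, with the norm $|f|^2=\sum_{i<s}n_in_sf(i,s)^2$. Set $f_K\equiv1$. If $(p,q)$ is the pivot pair of step $k+j$, define $f_j$ from $f_{j+1}$ by
$$f_j(p,q)=0,\qquad f_j(p,s)=f_j(q,s)=\frac{n_pf_{j+1}(p,s)+n_qf_{j+1}(q,s)}{n_p+n_q},\quad s\neq p,q,$$
leaving the other values unchanged. These functions are not random, and $0\leq f_j\leq1$.

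The map $f_{j+1}\mapsto f_j$ is an orthogonal projection. Hence, for a cycle $l\leq j<l+M$,
$$|f_{l+M}|^2-|f_l|^2=\sum_{j=l}^{l+M-1}|f_{j+1}-f_j|^2.$$
The value at a given pair changes in at most $2m-3$ steps of the cycle, and it is zero for some $j$. By the Cauchy--Schwarz inequality,
$$f_{l+M}(i,s)^2\leq2m\sum_{j=l}^{l+M-1}\big(f_{j+1}(i,s)-f_j(i,s)\big)^2.$$
Summation with the weights $n_in_s$ gives $|f_l|^2\leq(1-\frac1{2m})|f_{l+M}|^2$. Since $|f_K|\leq n$, we obtain
\begin{equation}\label{eq:f0}
\max f_0\leq|f_0|\leq n\exp\Big(-\frac{K}{4mM}\Big)\leq\frac18.
\end{equation}

Let $\Phi_j=\sum_{i\neq s}f_j(i,s)\|(Z_j)_{is}\|^2$, where the subscripts refer to blocks. Fix $s\neq p,q$. In step $k+j$, the matrix obtained by stacking $(Z_j)_{ps}$ and $(Z_j)_{qs}$ is multiplied from the left by a unitary matrix, and then its rows are permuted uniformly. Whatever the unitary matrix is,
$$\E_{k+j}\|(Z_{j+1})_{ps}\|^2=\frac{n_p}{n_p+n_q}\big(\|(Z_j)_{ps}\|^2+\|(Z_j)_{qs}\|^2\big),$$
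and the same holds with $p$ and $q$ exchanged. Blocks outside the pivot rows and columns do not change. By the definition of $f_j$,
$$\E_{k+j}\Phi_{j+1}\leq\Phi_j+\E_{k+j}\zeta_j.$$
Together with~\eqref{eq:f0}, this gives $\E_k\Phi_K\leq\frac18\off^2(Z)+\E_k\sum_j\zeta_j$.

The number $\Phi_K$ is the contribution of the off-diagonal blocks to $\off^2(Z_K)$. A diagonal block does not change after the last step in which it belongs to the pivot submatrix. Thus the diagonal blocks contribute at most $\sum_j\zeta_j$, and~\eqref{eq:window} follows.

\emph{Setting} (G). We claim that the ordering has the following property for some integer $\nu$: if unitary elementary matrices with nonsingular diagonal blocks act on $Z$ for $\nu$ cycles, and the whole pivot submatrix is zero in every step, then $Z=0$. Note that a pivot submatrix is zero before its step if and only if it is zero afterwards.

For a basic ordering take $\nu=1$. We show by induction that the leading $q\times q$ block submatrix is zero once column $q$ is finished. For $q=1$ this says that the block $(1,1)$ of $Z$ is zero, and that block lies in the first pivot submatrix. Let column $q$ consist of $(s_1,q),\ldots,(s_{q-1},q)$, and fix $i$. For $l<i$, the block $(s_l,s_i)$ is still zero when the pair $(s_l,q)$ is reached, because the earlier steps of the column involve neither $s_l$ nor $s_i$. That step therefore only multiplies the block $(q,s_i)$ by a nonsingular matrix. This block is zero when $(s_i,q)$ is reached, so it was zero at the start of the column. So was the block $(q,q)$. Hence the leading $q\times q$ block submatrix is zero at the start of column $q$, and the steps of this column keep it zero.

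The property survives the four operations on orderings. Steps with disjoint pairs commute and do not alter each other's pivot submatrices. Any $\nu+1$ cycles of a shifted ordering contain $\nu$ consecutive cycles of the original one. Renumbering only changes the partition. For reversal, run the process backwards with the adjoint matrices. This proves the claim.

Let $K_0=\nu M$, and let a hat denote the pivot submatrix for step $k+j$. The UBC transformations with constant $\gamma$ form a compact set, so the claim yields a constant $\Gamma_0\geq1$ with
\begin{equation}\label{eq:compact}
\|Z\|^2\leq\Gamma_0\sum_{j<K_0}\|\widehat Z_j\|^2
\end{equation}
for all Hermitian $Z$ and all such transformations. Put $O_j=Z_j-\diag(Z_j)$ and $\chi_j=\off^2(\widehat Z_j)$. The matrices $R_{k+j}^*O_jR_{k+j}$ and $O_{j+1}$ agree outside the pivot submatrix, so their distance is at most $\sqrt{\chi_j}+\sqrt{\zeta_j}$. Thus, in the process started from $O_0$, each of the first $K_0$ pivot submatrices has norm at most $\sum_{j<K_0}(\sqrt{\chi_j}+\sqrt{\zeta_j})$. Applying~\eqref{eq:compact} to $O_0$, we get $\off^2(Z)\leq\Gamma\sum_{j<K_0}(\chi_j+\zeta_j)$ with $\Gamma=2K_0^2\Gamma_0$. On the other hand,
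\begin{equation}\label{eq:balance}
\off^2(Z_{j+1})=\off^2(Z_j)-\chi_j+\zeta_j.
\end{equation}
Therefore $\off^2(Z_{K_0})\leq(1-1/\Gamma)\off^2(Z)+2\sum_{j<K_0}\zeta_j$. Iteration gives~\eqref{eq:window} with $K=\lceil3\Gamma\rceil K_0$. For a given $n$ there are finitely many partitions and orderings, so $K$ is bounded as asserted.
\end{proof}

From now on $K$ is as in Theorem~\ref{tm:window}. The $K$ steps starting at a multiple of $K$ are called a \emph{window}.

By Proposition~\ref{prop:shear}, a shear responds to $c_{rs}$ relative to the local scale $h$, which is small inside a cluster of eigenvalues. To avoid eigenvalue gaps, we have to keep these scales. We need them in a form that commutes with unitary similarities, so that Theorem~\ref{tm:window} applies. For $\sigma>0$, define a linear map from matrices to triples of matrices by
$$\calJ_XV=\big(\sigma V,\ [\re X,V],\ [\im X,V]\big).$$
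Inner products, squared norms and squared off-norms of triples are summed over the three components. Clearly,
\begin{equation}\label{eq:J}
\|\calJ_XV\|\geq\sigma\|V\|,\qquad \|\calJ_XV-\calJ_YV\|\leq2\|X-Y\|\|V\|.
\end{equation}
Let $W$ be the unique solution of $\calJ_X^*\calJ_XW=C(X)$, and set $\bw(X)=\calJ_XW$. Then
\begin{equation}\label{eq:w}
\langle\bw(X),\calJ_XV\rangle=\langle C(X),V\rangle\quad\text{for all }V.
\end{equation}
By uniqueness, $\bw(R^*XR)=R^*\bw(X)R$, componentwise, for every unitary $R$.

\begin{Proposition}\label{prop:w}
Let $X$ be similar to $A$, let $C(X)=(c_{rs})$, and set $w=\|\bw(X)\|$ and $\rho_{rs}=(\sigma^2+|x_{rr}-x_{ss}|^2)^{1/2}$.
\begin{itemize}
\item[(i)] If $\|F\|\leq\sigma$, then $|\langle C(X+F)-C(X),V\rangle|\leq4\|F\|\|\calJ_XV\|$ for all $V$.
\item[(ii)] If $\dep(X)\leq\sigma/4$, then $w\leq4\dep(X)$ and $\dep^4(X)\leq n^3\sigma^2w^2$.
\item[(iii)] Let $2\off(X)\leq\eta\sigma$. Let $\Omega$ be a set of matrix positions, and let $\Pi$ replace the entries outside $\Omega$ by zeros, in each component. Then
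$$\|\Pi\bw(X)\|\leq\Big(\sum_{(r,s)\in\Omega}\frac{|c_{rs}|^2}{\rho_{rs}^2}\Big)^{1/2}+3\eta w.$$
\end{itemize}
\end{Proposition}

\begin{proof}
(i) We have $C(X+F)-C(X)=[X,F^*]+[F,X^*]+[F,F^*]$. Moving the first two commutators onto $V$ gives the bound
$$\|F\|\big(\|[X^*,V]\|+\|[X,V]\|\big)+2\|F\|^2\|V\|.$$
By the parallelogram law, the sum in parentheses is at most $2\|\calJ_XV\|$. Also $\|F\|\|V\|\leq\|\calJ_XV\|$.

(ii) Use~\eqref{eq:schur}. Since $C(\Lambda)=0$, part (i) with $F=-U$ and $V=W$ gives $w^2\leq4\dep(X)w$. For the second inequality we use the weights from Henrici's argument~\cite{Henrici62}. Take $V=Q\diag(n-1,\ldots,1,0)Q^*$ and write $Q^*UQ=(u_{ij})$. Then
$$\langle C(X),V\rangle=\sum_{i<j}(j-i)|u_{ij}|^2\geq\dep^2(X).$$
The matrix $V$ commutes with $\re\Lambda$ and $\im\Lambda$, and $\|V\|^2\leq n^3/3$. By~\eqref{eq:J} with $Y=\Lambda$,
$$\|\calJ_XV\|\leq(\sigma+2\dep(X))\|V\|\leq n^{3/2}\sigma.$$
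Now apply~\eqref{eq:w}.

(iii) Let $D=\diag(X)$ and $V=\Pi W$. The map $\calJ_D$ acts entrywise, so $\Pi\calJ_DW=\calJ_DV$ and $\|\calJ_DV\|^2=\sum_{\Omega}\rho_{rs}^2|v_{rs}|^2$. Using~\eqref{eq:w}, we get
\begin{align*}
\|\calJ_DV\|^2&=\langle\calJ_DW,\calJ_DV\rangle\\
&=\langle C(X),V\rangle+\langle\bw(X),(\calJ_D-\calJ_X)V\rangle+\langle(\calJ_D-\calJ_X)W,\calJ_DV\rangle.
\end{align*}
By~\eqref{eq:J}, $\|(\calJ_D-\calJ_X)V\|\leq\eta\|\calJ_DV\|$ and $\|(\calJ_D-\calJ_X)W\|\leq\eta w$. The Cauchy--Schwarz inequality now gives
$$\|\calJ_DV\|\leq\Big(\sum_{\Omega}|c_{rs}|^2/\rho_{rs}^2\Big)^{1/2}+2\eta w.$$
It remains to note that $\|\Pi\bw(X)\|\leq\|\calJ_DV\|+\eta w$.
\end{proof}

Next we estimate the progress made in one window. Set
\begin{equation}\label{eq:Psi}
a=48K^3L^2,\qquad \Psi(X)=\off^2(\re X)+a\dep^2(X),
\end{equation}
so that $\eps^2(X)\leq\Psi(X)\leq a\eps^2(X)$.

\begin{Proposition}\label{prop:descent}
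Let $k$ be a multiple of $K$ and let $\eps=\eps(A^{(k)})$. Every matrix $Y$ computed in the window starting at $k$, including those between the shears, satisfies
\begin{equation}\label{eq:inside}
\eps(Y)\leq3\sqrt{KL}\,\eps.
\end{equation}
If $\eps>0$, set $\omega=\min\{2\|A\|,12\eps/\theta\}$, with $\omega=2\|A\|$ for $\theta=0$. Then
\begin{equation}\label{eq:descent}
\E_k\Psi(A^{(k+K)})\leq\Psi(A^{(k)})-\frac{\eps^4}{2^{18}n^3\omega^2}.
\end{equation}
\end{Proposition}

\begin{proof}
\emph{Comparison with the unitary process.} Let $X_0=A^{(k)}$ and $X_{j+1}=R_{k+j}^*X_jR_{k+j}$. Set
$$u=\dep(X_0),\quad b=\off(\re X_0),\quad \Delta=\|A^{(k)}\|^2-\|A^{(k+K)}\|^2,\quad \xi=2\sqrt{KL\Delta}.$$
Then $\dep^2(A^{(k+K)})=u^2-\Delta$, so $0\leq\Delta\leq u^2$. The window contains at most $KL$ shears. By Proposition~\ref{prop:shear} and the Cauchy--Schwarz inequality, the norms of the changes they cause add up to at most $\xi$. The unitary steps do not increase the off-norm of the Hermitian part. Hence every matrix $Y$ computed in step $k+j$, from $R_{k+j}^*A^{(k+j)}R_{k+j}$ to $A^{(k+j+1)}$, satisfies
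\begin{equation}\label{eq:close}
\|Y-X_{j+1}\|\leq\xi,\qquad \off(\re Y)\leq b+\xi.
\end{equation}
Thus $\eps(Y)\leq\eps+\xi$, which proves~\eqref{eq:inside}. It also follows that $\off(\re X_j)\leq b+2\xi$ for $0\leq j\leq K$.

\emph{The Hermitian part.} Apply~\eqref{eq:window} to $Z=\re X_0$. The pivot submatrix of $R_{k+j}^*B^{(k+j)}R_{k+j}$ is diagonal, so $\zeta_j\leq\xi^2$ by~\eqref{eq:close}. Since $\off(B^{(k+K)})\leq\off(\re X_K)+\xi$, we obtain
$$\E_k\off^2(B^{(k+K)})\leq\frac{b^2}4+(4K+2)\E_k\xi^2\leq\frac{b^2}4+\frac a2\E_k\Delta.$$
Consequently,
\begin{equation}\label{eq:gain}
\Psi(A^{(k)})-\E_k\Psi(A^{(k+K)})\geq\frac12\big(b^2+a\E_k\Delta\big).
\end{equation}

\emph{The weighted commutator.} Note that $\eps\leq\omega$. Choose
$$\sigma=32\sqrt K\,\omega,\qquad \eta=\frac{2\omega}{\sigma}=\frac1{16\sqrt K},$$
and let $w=\|\bw(X_0)\|$. These numbers are determined at the start of the window, and $\|\bw(X_j)\|=w$ for all $j$. Let $\Pi_j$ keep only the off-diagonal positions of the pivot submatrix of step $k+j$. We claim that
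\begin{align}
\|\Pi_j\bw(X_{j+1})\|&\leq9\sqrt L\,\xi+3\eta w,\qquad 0\leq j<K,\label{eq:pivot}\\
\|\diag(\bw(X_K))\|&\leq2\eta b+4\xi+3\eta w.\label{eq:diagonal}
\end{align}
If $\xi>\eps$, both are immediate from $w\leq4u\leq4\xi$; see Proposition~\ref{prop:w}(ii). So let $\xi\leq\eps$. Then $\eps(X_j)\leq3\eps$. From $\|X_j\|\leq\|A\|$ and~\eqref{eq:eps2}, applied after sorting, we get $\off(X_j)\leq\omega$ for all $j$. Hence Proposition~\ref{prop:w}(iii) is available for each $X_j$.

Let $(r,s)$, $r<s$, be a position in the pivot submatrix of step $k+j$, and let $Y$ be the matrix to which the corresponding shear is applied. Form $\rho_{rs}$ from $X_{j+1}$. If the shear is not the identity, then $\|Y-\diag(X_{j+1})\|\leq\xi+\omega\leq2\omega$ gives
$$\|[Y,H]\|\leq\|[\diag(X_{j+1}),H]\|+4\omega\leq\sqrt2\rho_{rs}+\sigma/8\leq2\rho_{rs}.$$
This shear lowers the squared norm by at most $\Delta\leq\xi^2/4$. Therefore $|C(Y)_{rs}|\leq\xi\rho_{rs}$ by Proposition~\ref{prop:shear}. The same is trivially true if the shear is the identity. By Proposition~\ref{prop:w}(i) and~\eqref{eq:J},
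$$|C(Y)_{rs}-C(X_{j+1})_{rs}|\leq4\xi\|\calJ_{X_{j+1}}E_{rs}\|\leq4\xi(\rho_{rs}+2\omega)\leq5\xi\rho_{rs}.$$
The matrix $C(X_{j+1})$ is Hermitian, so $|C(X_{j+1})_{rs}|\leq6\xi\rho_{rs}$ at each of the at most $2L$ positions kept by $\Pi_j$. Proposition~\ref{prop:w}(iii) gives~\eqref{eq:pivot}.

The diagonal of $[\re X_K,\im X_K]$ depends only on the off-diagonal parts of the two factors. Thus $\|\diag(C(X_K))\|\leq4(b+2\xi)\omega$. Since $\rho_{rr}=\sigma$, Proposition~\ref{prop:w}(iii) gives~\eqref{eq:diagonal} as well.

\emph{Combining the estimates.} Apply~\eqref{eq:window} to the three components of $\bw(X_0)$ and add. By~\eqref{eq:pivot} and~\eqref{eq:diagonal},
\begin{align*}
w^2&=\E_k\off^2(\bw(X_K))+\E_k\|\diag(\bw(X_K))\|^2\\
&\leq\frac{w^2}8+2K\,\E_k\big(9\sqrt L\,\xi+3\eta w\big)^2+\E_k\big(2\eta b+4\xi+3\eta w\big)^2\\
&\leq\Big(\frac18+63K\eta^2\Big)w^2+12\eta^2b^2+372KL\,\E_k\xi^2.
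\end{align*}
The coefficient of $w^2$ is less than $1/2$. Since $\xi^2=4KL\Delta$, it follows that $Kw^2\leq62(b^2+a\E_k\Delta)$. Proposition~\ref{prop:w}(ii) gives $u^4\leq2^{10}n^3\omega^2Kw^2$, and $b^4\leq\omega^2b^2$. Hence
$$\eps^4\leq2u^4+2b^4\leq2^{17}n^3\omega^2\big(b^2+a\E_k\Delta\big).$$
Together with~\eqref{eq:gain}, this proves~\eqref{eq:descent}.
\end{proof}

We can now prove the main result. Let $P_k$ be a permutation matrix for which the diagonal of $P_k^TB^{(k)}P_k$ is non-increasing. Some such normalization is needed, because the order of the eigenvectors may change in every step. The matrices $P_k$ take no part in the iteration.

\begin{Theorem}\label{tm:main}
Let $A\in\C^{n\times n}$, and let $(A^{(k)},k\geq0)$ be generated by the block Eberlein method in setting \textup{(S)} or \textup{(G)}. Set
$$N=2^{31}n^3K^4L^2.$$
Thus $N=O(n^3m^{12}L^2\ln^4n)$ in setting \textup{(S)}, for every cyclic ordering, and $N$ is bounded in terms of $n$ and $\gamma$ in setting \textup{(G)}.
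\begin{itemize}
\item[(i)] For all $k\geq0$ we have $\E\,\eps^2(A^{(k)})\leq N^2\|A\|^2/(k+1)$, and $\eps(A^{(k)})\to0$ almost surely.
\item[(ii)] Almost surely, $\off(B^{(k)})\to0$, $C(A^{(k)})\to0$, $P_k^TB^{(k)}P_k\to D_\mu$, and $(P_k^TA^{(k)}P_k)_{ij}\to0$ whenever $\mu_i\neq\mu_j$.
\item[(iii)] If $\theta=\theta(A)>0$, then $P_k^TA^{(k)}P_k\to D_\lambda$ almost surely, and
$$\E\|P_k^TA^{(k)}P_k-D_\lambda\|^2\leq\frac{N}{\theta^2}\exp\Big(-\frac{\theta^2k}{N}\Big)\|A\|^2,\qquad k\geq0.$$
\item[(iv)] Let $\mu_1,\ldots,\mu_n$ be pairwise different, and let $g=\min_{i\neq j}|\lambda_i-\lambda_j|$. Then
$$\E\sup_k\ln\kappa(\calT_k)\leq\Theta:=\frac{12LN}{\theta^2}\ln\frac{N\|A\|}{\theta g}.$$
Almost surely, $\calT_k\diag(A^{(k)})\calT_k^{-1}\to A$. For each $k$ and $0<\alpha<1$, with probability at least $1-\alpha$,
$$\|A-\calT_k\diag(A^{(k)})\calT_k^{-1}\|\leq\frac1\theta\sqrt{\frac{2N}{\alpha}}\,\exp\Big(\frac{2\Theta}{\alpha}-\frac{\theta^2k}{2N}\Big)\|A\|.$$
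\end{itemize}
\end{Theorem}

\begin{proof}
We may assume $A\neq0$. Write $\Psi_i=\Psi(A^{(iK)})$ and $v_i=\E\Psi_i$. Then $v_0\leq2a\|A\|^2$. By~\eqref{eq:inside}, every matrix $Y$ in the window starting at $iK$ satisfies
\begin{equation}\label{eq:between}
\eps^2(Y)\leq9KL\Psi_i.
\end{equation}
In particular, $\Psi_i=0$ implies $\Psi_{i+1}=0$.

(i) Put $G=2^{20}n^3a^2\|A\|^2$. Use $\omega\leq2\|A\|$ and $\eps^2\geq\Psi_i/a$ in~\eqref{eq:descent}. By Jensen's inequality, $v_{i+1}\leq v_i-v_i^2/G$. Thus $1/v_{i+1}\geq1/v_i+1/G$ as long as $v_{i+1}>0$, and so $v_i\leq G/(i+1)$. For $iK\leq k<(i+1)K$, relation~\eqref{eq:between} gives
$$\E\,\eps^2(A^{(k)})\leq\frac{9K^2LG}{k+1}\leq\frac{N^2\|A\|^2}{k+1},$$
where we used~\eqref{eq:Psi} and $L\leq n^2$. The sequence $(\Psi_i)$ is a nonnegative supermartingale, so it converges almost surely. Its limit is zero because $v_i\to0$. By~\eqref{eq:between}, $\eps(A^{(k)})\to0$ almost surely.

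(ii) Combine (i) with~\eqref{eq:eps1} and $\|A^{(k)}\|\leq\|A\|$.

(iii) Almost sure convergence follows from (i) and~\eqref{eq:eps2}. With $\omega\leq12\eps/\theta$, inequality~\eqref{eq:descent} yields
$$v_{i+1}\leq\Big(1-\frac{\theta^2}{144\cdot2^{18}n^3a}\Big)v_i\leq\Big(1-\frac{\theta^2K}{N}\Big)v_i.$$
Therefore
\begin{equation}\label{eq:geometric}
v_i\leq2a\|A\|^2\exp(-\theta^2Ki/N).
\end{equation}
Let $iK\leq k<(i+1)K$. By~\eqref{eq:eps2} and~\eqref{eq:between}, the expectation in (iii) is at most $144KLv_i/\theta^2$. The assertion follows from~\eqref{eq:geometric}, since $\exp(\theta^2K/N)\leq3$ and $864aKL\leq N$.

(iv) Consider a nontrivial shear $S$ applied to a matrix $Y$, in the notation of Proposition~\ref{prop:shear}. Suppose that $16\eps(Y)\leq\theta g$. By~\eqref{eq:eps2}, the diagonal entries of $Y$ lie within $g/4$ of pairwise different eigenvalues. Then~\eqref{eq:denominator} gives $h\geq g/\sqrt2$. Since $\delta\leq\dep^2(Y)$, we get $t\leq\sqrt\delta/h\leq\sqrt2\,\eps(Y)/g$. In all cases $t\leq1/2$ and $\ln\kappa(S)\leq2t/(1-t)\leq4t$. So, whether or not $16\eps(Y)\leq\theta g$,
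$$\ln\kappa(S)\leq2\min\Big\{1,\frac{16\eps(Y)}{\theta g}\Big\}.$$
Set $x=N\|A\|/(\theta g)$ and $y=\theta^2K/(2N)$. Then $y\leq1$, and $\ln x\geq1$ because $g\leq2\|A\|$. Sum over all shears and use~\eqref{eq:between}, \eqref{eq:geometric}, Jensen's inequality and $48\sqrt{2aKL}\leq N$. This gives
$$\E\sup_k\ln\kappa(\calT_k)\leq2KL\sum_{i\geq0}\min\{1,xe^{-iy}\}\leq2KL\Big(1+\frac{1+\ln x}{y}\Big)\leq\frac{6KL\ln x}{y}=\Theta.$$
Since $A=\calT_kA^{(k)}\calT_k^{-1}$, we have
$$\|A-\calT_k\diag(A^{(k)})\calT_k^{-1}\|\leq\kappa(\calT_k)\off(A^{(k)}).$$
Almost surely, the first factor is bounded and the second tends to zero by (iii). For the last assertion, apply Markov's inequality to $\ln\kappa(\calT_k)$ and to $\off^2(A^{(k)})$, each with failure probability $\alpha/2$.
\end{proof}

We add three comments on Theorem~\ref{tm:main}.
\begin{itemize}
\item The bound in (iii) holds from the first step, and the relative error bound depends on $A$ only through $\theta$. Part (iii) also confirms the experimental observation in~\cite{BePe25} that equal eigenvalues alone leave no nondiagonal blocks in the limit.
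\item The gap $g$ appears only in the statement about eigenvectors. The number of steps that (iv) requires for a given backward error grows like $\ln(\|A\|/g)$.
\item The settings enter the proof only through~\eqref{eq:window}. Identity~\eqref{eq:balance} holds for any unitary elementary transformation, so~\eqref{eq:window} survives if a fixed number of unshuffled cycles is put at the start of each window and $K$ is increased accordingly. Shuffled cycles can therefore serve as a safeguard between stretches of ordinary ones.
\end{itemize}

The assumption $\theta>0$ is removed by the preconditioning $A\mapsto dA$ from~\cite{BePe25}. For normal matrices, the same random combination of the Hermitian and skew-Hermitian parts was analyzed by He and Kressner~\cite{HeKr24}.

\begin{Corollary}\label{cor:precondition}
Let $A\in\C^{n\times n}$ be arbitrary and let $\alpha,\tau\in(0,1)$. Choose $d$ uniformly on the unit circle, and run the method from $A^{(0)}=dA$ in setting \textup{(S)} or \textup{(G)}. Then $\off(A^{(k)})\to0$ almost surely. For each
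$$k\geq\frac{n^4N}{\alpha^2}\ln\frac{2n^4N}{\alpha^3\tau^2},$$
with probability at least $1-\alpha$, the matrix $d^{-1}A^{(k)}=\calT_k^{-1}A\calT_k$ lies within $\tau\|A\|$ of a diagonal matrix whose entries are the eigenvalues of $A$, counted with multiplicity.
\end{Corollary}

\begin{proof}
For a fixed $z\neq0$ and $0\leq x\leq1$, the event $|\re(dz)|<x|z|$ has probability $\frac2\pi\arcsin x\leq x$. A union bound over the differences of eigenvalues shows that $\theta(dA)<x$ has probability at most $n^2x/2$. Thus $\theta(dA)>0$ almost surely, and $\theta(dA)\geq\alpha/n^2$ with probability at least $1-\alpha/2$. Condition on $d$ and apply Theorem~\ref{tm:main}(iii). If $\theta(dA)\geq\alpha/n^2$, the expected squared distance is at most $\alpha\tau^2\|A\|^2/2$. Markov's inequality completes the proof.
\end{proof}

\section{Examples}\label{sec:examples}

If the spectrum of $A$ is real, then $\theta=1$. Theorem~\ref{tm:main}(iii) gives the same bound $N\exp(-k/N)\|A\|^2$ for all such matrices, however close their eigenvalues are and however far they are from being normal. No preconditioning is needed.

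If $A\neq0$ is nilpotent, then $\theta=1$ and $D_\lambda=0$. Each shear has condition number at most $3$, so $\|A^{(k)}\|\geq3^{-Lk}\|A\|$. Hence
$$9^{-Lk}\|A\|^2\leq\E\|A^{(k)}\|^2\leq N\exp(-k/N)\|A\|^2.$$
The dependence on $\ln(1/\tau)$ in Corollary~\ref{cor:precondition} therefore has the right order.

If $A$ is real and has a non-real eigenvalue, then $\theta=0$. When the $R_k$ are chosen real, all iterates are real. Their off-norms cannot tend to zero, since a limit point would then be a real diagonal matrix with the spectrum of $A$. So the assumption $\theta>0$ cannot simply be dropped from Theorem~\ref{tm:main}(iii). Parts (i) and (ii) and Corollary~\ref{cor:precondition} still apply.

\section{Conclusion}\label{sec:conclusion}

With shuffled eigenvectors, the block Eberlein method converges almost surely, in the sense of Theorem~\ref{tm:main}(ii), under every cyclic pivot ordering. Combined with scalar preconditioning, it brings any matrix within relative distance $\tau$ of diagonal form, with any fixed probability less than one, in a number of steps that is polynomial in $n$ and linear in $\ln(1/\tau)$. For generalized serial orderings and UBC transformations, the same estimates hold with a constant that does not depend on the matrix.

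These are worst-case bounds in exact arithmetic. We have not optimized the exponents, and we do not claim that shuffling is faster in practice. We leave open whether $N$ can be taken polynomial in $n$ in setting (G).

\end{document}
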